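# Nonnegative Matrix Factorization Is Quasi-NP-Hard to Approximate to Any Constant Relative Frobenius Error Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of a nonnegative matrix $X$ by a product $BC$ of nonnegative matrices of small inner dimension. When the columns of $B$ must be columns of $X$, and the angular diameter of the data is bounded away from $\pi/2$, a greedy algorithm is known to give a dimension-free bicriteria approximation. We prove that no such guarantee is possible without the column restriction, even in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. For all constants $\varepsilon,\delta\in(0,1/2)$, it is quasi-NP-hard to distinguish two kinds of 0/1 matrices. In the first, inner dimension $k$ suffices to fit every column with relative error $\varepsilon$. In the second, every nonnegative factorization of inner dimension $k\cdot2^{(\log k)^{1-\delta}}$ has relative Frobenius error at least $1-\varepsilon$. The zero matrix has error $1$. The result extends to every entrywise $\ell_p$ norm with $1<p<\infty$, and it holds even when the input comes with a nonnegative factorization of inner dimension $k$ and relative $\ell_1$ error $\varepsilon$.

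## 1 Introduction

Nonnegative matrix factorization (NMF) asks for nonnegative matrices $B$ and $C$, of inner dimension $k$, that minimize $\|X-BC\|_F$. Geometrically, one wants $k$ vectors in the nonnegative orthant whose conic hull passes close to the columns of $X$. Finding an exact factorization is NP-hard [Vavasis, 2009] and d-SUM-hard [Arora et al., 2016]. Finding the optimal approximate one is NP-hard already for $k=2$ [Vandaele, 2026]. The related biclique cover and partition numbers are hard to approximate [Chalermsook et al., 2014]. These results concern exact representations or exact optima. They leave room for an algorithm that uses a few times more factors than necessary and loses a few percent of the norm, which would be enough for most applications.

Such algorithms exist when the basis is drawn from the data. Building on Blum et al. [2016], Van Buskirk, Raichel, and Ruozzi [2017] considered inputs whose angular diameter is bounded away from $\pi/2$. They showed that if $k$ columns $\varepsilon$-approximate the conic hull, then a greedy algorithm finds $O(k/\varepsilon^{2/3})$ columns with error $O(\varepsilon^{1/3})$. For an unrestricted basis, Arora et al. [2016] turn relative error $\varepsilon$ into $O(\varepsilon^{1/2}k^{1/4})$, but their running time is exponential in a polynomial of $k$. This raises the question of whether unrestricted NMF has an efficient algorithm with error $f(\varepsilon)$ and inner dimension $\beta(\varepsilon)k$, where $f(\varepsilon)\to0$ as $\varepsilon\to0$.

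We show that it does not, unless NP has quasi-polynomial time algorithms. Suppose $k$ nonnegative factors explain $99.9\%$ of the squared norm of every column. It is then quasi-NP-hard to explain even $0.1\%$ of the squared norm of the matrix with $k\cdot2^{(\log k)^{0.99}}$ factors. The precise statement, Theorem 2.2, allows subconstant error and any $\ell_p$ norm with $1<p<\infty$. Corollary 4.7 gives the consequence for conic hulls of angular diameter at most $\pi/3$. Thus the guarantee of Van Buskirk et al. depends on the column restriction.

A common route to constant-error hardness for dense problems is birthday repetition [Aaronson et al., 2014, Manurangsi, 2017]. It starts from an assumption of nearly exponential hardness for 3-SAT and yields quasi-polynomial lower bounds. Our reduction needs a much weaker assumption and excludes quasi-polynomial time altogether. If 3-SAT has no $2^{n^a}$ time algorithm for some $a>0$, it even excludes time $\exp(2^{(\log N)^{b}})$ on matrices with $N$ entries, for some $b>0$.

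The result has three limits. The reduction takes quasi-polynomial time, so we do not prove NP-hardness. We do not exclude algorithms that use $k^{1+\Omega(1)}$ factors. Finally, we prove no hardness for $p=1$, where our instances are easy.

The main new step is a way to make zero entries act as hard constraints. Gillis and Glineur [2008] encode bicliques in a rank-one factorization problem by placing large negative entries on the forbidden pairs. A nonnegative matrix has no such entries, and a sparse set of zeros can normally be ignored at little cost. We therefore overlay many copies of one instance, indexed by low-degree polynomials. Interpolation ensures that each allowed entry belongs to one copy, while a forbidden entry of any copy is shared by a great many. Nonnegative errors cannot cancel, so they pile up on the shared entries. Sparse tags prevent one factor from serving many copies at once. This is carried out in Section 4.

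The instance being copied is a gap problem about disjoint sets, which we construct in Section 3. Its test follows the design of the quasi-random PCP of Khot [2006], which Ambühl et al. [2011] applied to bicliques. We combine that design with local decoding along curves [Gemmell and Sudan, 1992]. The use of zero knowledge to turn one large solution into an even cover is due to Feige and Kilian [1998], and the random permutation of colors is from Goldreich et al. [1991]. The only hardness result we use without proof is Theorem 2.3.

## 2 Preliminaries

Logarithms are base two. Inner products and norms of vectors and matrices are entrywise, and are taken with respect to the uniform probability measure on the entries. Thus $\|\cdot\|_2$ is a rescaled Frobenius norm, relative errors are unaffected, and $\|uv^T\|_2=\|u\|_2\|v\|_2$. We write $X_j$ for the $j$th column of $X$. A promise problem is *quasi-NP-hard* if every problem in NP reduces to it in deterministic time $2^{\mathrm{polylog}\,n}$.

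**Problem 2.1 (Gap-NMF$(p,\delta,\gamma)$).** *Given a nonzero 0/1 matrix $X$ and an integer $k>2$, let $\varepsilon=2^{-(\log k)^\gamma}$ and distinguish between the following cases.*

- ***Yes:*** *There are $B,C\ge0$ of inner dimension $k$ with $\|X_j-(BC)_j\|_p\le\varepsilon\|X_j\|_p$ for every $j$. In particular, $\|X-BC\|_p\le\varepsilon\|X\|_p$.*
- ***No:*** *All $B,C\ge0$ of inner dimension at most $k\cdot2^{(\log k)^{1-\delta}}$ satisfy $\|X-BC\|_p\ge(1-\varepsilon)\|X\|_p$.*

**Theorem 2.2.** *For every $1<p<\infty$ and $0<\delta<1$ there is a $\gamma>0$ such that Problem 2.1 is quasi-NP-hard. This remains true if, in both cases, the input includes $B_0,C_0\ge0$ of inner dimension at most $k$ with $\|X-B_0C_0\|_1\le\varepsilon\|X\|_1$.*

In our instances $k$ tends to infinity, so the theorem covers every constant $\varepsilon>0$. We reduce from the following consequence of the PCP theorem.

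**Theorem 2.3 ([Petrank, 1994]).** *There is a constant $0<\zeta\le1/2$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\zeta$ fraction of the edges monochromatic.*

Call a graph of the second kind *far*. Throughout, $n$ is the number of vertices and is assumed to be sufficiently large. A quantity is *negligible* if it is $n^{-\omega(1)}$.

Let $\mathcal X$ and $\mathcal Y$ be families of sets, with repetitions allowed. A *rectangle* is a product $\mathcal A\times\mathcal B\subseteq\mathcal X\times\mathcal Y$, and its *density* is $|\mathcal A||\mathcal B|/(|\mathcal X||\mathcal Y|)$. It is *disjoint* if $x\cap y=\emptyset$ for all $x\in\mathcal A$ and $y\in\mathcal B$.

## 3 A Gap Problem for Disjoint Rectangles

In this section we prove the following.

**Theorem 3.1.** *Given a graph, one can construct in time $2^{\mathrm{polylog}\,n}$ two families $\mathcal X,\mathcal Y$ of $w$-element subsets of a set $\Omega$, a number $g$, and a set of pairs in $\mathcal X\times\mathcal Y$ called generic. Here $\log^5n\le w\le\mathrm{polylog}\,n$, and $1/g$ is an integer that is at most $4^w$. Moreover:*

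1. *Generic pairs are disjoint. For each $y\in\mathcal Y$, the pair $(x,y)$ is generic for all but a $2^{-w^2/2}$ fraction of $x\in\mathcal X$.*
2. *If the graph is 3-colorable, then some distribution on disjoint rectangles covers every generic pair with probability exactly $g$.*
3. *If the graph is far, then every disjoint rectangle has density at most $(1-\zeta/2)g$.*

### 3.1 Tests and Views

Set
$$m=\lceil\log(2n+1)\rceil,\quad D=2m,\quad d=4D+9,\quad w=64d+d^5,\quad Q=2^{w^2},\quad g=\tfrac16\,2^{128-2w}.$$
Note that $d$ is odd. Let $\mathbb F$ be the field with $Q$ elements, let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and let $\psi(c)=(-1)^{\mathrm{Tr}(c)}$.

Encode the three colors by three distinct two-bit strings. Choose $2n+1$ distinct points of $\{0,1\}^m\times\{0\}\subset\mathbb F^{m+1}$, called *anchors*. Each vertex gets two anchors, one for each bit of its color. The remaining anchor is $J_0$.

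A *literal* is a triple $(M,c,b)\in\mathbb F^{m+1}\times\mathbb F\times\mathbb F_2$, and $\Omega$ is the set of all literals. The *opposite* of $(M,c,b)$ is $(M,c,b+1)$. A function $F:\mathbb F^{m+1}\to\mathbb F$ *satisfies* $(M,c,b)$ if $\mathrm{Tr}(cF(M))=b$.

**Definition 3.2.** For an anchor $J$ and a bit $\beta$, a *$(J,\beta)$-test* is generated by three independent choices.

- Choose $V,V'\in\mathbb F^{m+1}$ uniformly, and let $M(s)=J+sV+s^2V'$.
- Choose $((s_i,c_i))_{i\le d}\in(\mathbb F^*\times\mathbb F)^d$ uniformly, subject to
$$\sum_i c_i\,q(s_i)=q(0)\quad\text{for all }q\in\mathbb F[s]\text{ of degree at most }D.\tag{1}$$
- Choose $b_1,\dots,b_d\in\mathbb F_2$ uniformly, subject to $\sum_i b_i=\beta$.

The test consists of the $d$ literals $(M(s_i),c_i,b_i)$.

Below, $q$ always ranges over polynomials of degree at most $D$. Define $\chi_q(s,c)=\psi(cq(s))$ on $\mathbb F^*\times\mathbb F$. These are unit vectors with $\chi_0=1$, and for $q\ne q'$,
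$$0\le\langle\chi_q,\chi_{q'}\rangle=\Pr_s[q(s)=q'(s)]\le\iota:=D/(Q-1).$$
Since $\iota\le Q^{-1/2}$, we have $Q^{D+2}\iota^d\le1/Q$. The indicator of (1) equals $Q^{-D-1}\sum_q\psi(q(0))\prod_i\chi_q(s_i,c_i)$. Hence, for any real functions $\varphi_1,\dots,\varphi_d$ on $\mathbb F^*\times\mathbb F$,
$$\mathbb E\prod_i\varphi_i(s_i,c_i)=\frac1Z\sum_q\psi(q(0))\prod_i\langle\varphi_i,\chi_q\rangle,\qquad Z=\sum_q\psi(q(0))\langle1,\chi_q\rangle^d.\tag{2}$$
Here $|Z-1|\le1/Q$, which also shows that (1) has solutions.

**Definition 3.3.** A *view* is a list of $w$ literals, consisting of 64 independently generated tests and $d^5$ independent uniform literals, called *free*.

- In a *column view*, all the tests are $(J_0,0)$-tests.
- In a *row view*, 60 of the tests are $(J_0,0)$-tests. For the other four, choose a uniform edge and one of the six proper colorings of its endpoints uniformly. Use a $(J,\beta)$-test for each of the four anchors $J$ of the edge, where $\beta$ is the corresponding bit of the chosen coloring.

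We identify a view with the choices that generated it, so the distribution on views is uniform.

The *key* of a literal $(M,c,b)$ is $cM_{m+1}\in\mathbb F$. The last coordinate of an anchor is zero, so by (1) the keys in each test sum to zero. A view, or the concatenation of a row view and a column view, is *generic* if the only sets of positions whose keys sum to zero are unions of whole tests.

Let $\mathcal X$ consist of the generic row views, each represented by its set of literals. Let $\mathcal Y$ consist of the generic column views, each represented by the set of *opposites* of its literals. In a generic list all keys are distinct. Thus each set has exactly $w$ elements, and generic pairs are disjoint. There are $Q^{O(mw)}$ views, and they can be enumerated and checked in time $2^{\mathrm{polylog}\,n}$.

**Lemma 3.4.** *A random view is generic except with probability $3\cdot2^w/Q$. For a fixed generic column view $y$ and a random row view $x$, the pair $(x,y)$ is generic except with probability $3\cdot4^w/Q$.*

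*Proof:* Let $I$ be a set of positions of the random view that is not a union of whole tests. We show that the keys in $I$ sum to any prescribed value with probability at most $3/Q$. If $I$ contains a free literal, then conditioning on everything else gives the bound $2/Q$.

Otherwise $I$ meets some test in a nonempty proper subset $I'$. In the sum of the keys, the coefficient of that test's $V_{m+1}$ is $e=\sum_{i\in I'}c_is_i$. It therefore suffices to show that $\Pr[e=0]\le2/Q$. For $\rho\ne0$, equation (2) gives
$$\mathbb E\,\psi(\rho e)=\frac1Z\sum_q\psi(q(0))\,\langle1,\chi_{q+\rho s}\rangle^{|I'|}\,\langle1,\chi_q\rangle^{d-|I'|}.$$
The terms $q=0$ and $q=\rho s$ vanish, because $\rho s$ has no root in $\mathbb F^*$. Every other term has absolute value at most $\iota^d$. Thus $|\mathbb E\,\psi(\rho e)|\le1/Q$, and averaging over all $\rho\in\mathbb F$ gives $\Pr[e=0]\le2/Q$.

Both claims now follow by a union bound. In the second claim, a set of positions that meets $x$ in a union of whole tests causes no failure, since $y$ is generic. ∎

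Conditioning on $x$ being generic at most doubles the second bound. Since $6\cdot4^w/Q\le2^{-w^2/2}$, part 1 of Theorem 3.1 follows.

**Lemma 3.5 (Completeness).** *Part 2 of Theorem 3.1 holds.*

*Proof:* Take a proper coloring and permute its colors uniformly at random. This assigns a bit $\beta_J$ to each anchor, where we set $\beta_{J_0}=0$. Let $F_0$ be a multilinear polynomial in the first $m$ coordinates with $\mathrm{Tr}(F_0(J))=\beta_J$ for every anchor. Choose $\rho\in\mathbb F$ uniformly and put $F(M)=F_0(M)+\rho M_{m+1}$. Take the rectangle of all row views and column views whose literals are all satisfied by $F$. It is disjoint, because $F$ cannot satisfy two opposite literals.

Fix a generic pair. The restriction of $F$ to the curve of any test has degree at most $D$. So by (1), each $(J,\beta)$-test has $\sum_i\mathrm{Tr}(c_iF(M(s_i)))=\beta_J$. The pair can therefore be covered only if the edge of the row view receives exactly the coloring chosen in that view. This has probability $1/6$.

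Fix a permutation for which this happens. Writing $(M_i,c_i,b_i)$ for the $2w$ literals of the two views, the pair is covered exactly when
$$\mathrm{Tr}(\rho\cdot\mathrm{key}_i)=b_i+\mathrm{Tr}(c_iF_0(M_i))\quad\text{for all }i.$$
The right side is a fixed vector with even parity on each of the 128 tests. The left side is an $\mathbb F_2$-linear function of $\rho$. The annihilator of its image consists of the sets of positions whose keys sum to zero. By genericity, the image is therefore the space of all vectors with even parity on each test. The equations hold with probability $2^{128-2w}$, so the pair is covered with probability $g$. ∎

### 3.2 Soundness

Fix any $L\subseteq\Omega$, and let $L'$ be the set of literals whose opposites are not in $L$. Define
$$f(M,c)=1_L(M,c,0)-1_L(M,c,1),\qquad h(M,c)=1_L(M,c,0)+1_L(M,c,1)-1.$$
Then $f^2+h^2=1$ everywhere, and passing from $L$ to $L'$ replaces $(f,h)$ by $(f,-h)$. Let $\theta=\mathbb E\,h$ and $\kappa=\mathbb E\,h^2$. Let $\mathrm{val}_L(J,\beta)$ be $2^{d-1}$ times the probability that all the literals of a $(J,\beta)$-test lie in $L$.

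**Lemma 3.6.** *For each anchor $J$ there are numbers $\Psi_J$ and $\Phi_J$, with $|\Psi_J|\le\kappa$ and $|\Phi_J|\le1-\kappa$, such that for both values of $\beta$,*
$$2\,\mathrm{val}_L(J,\beta)=(1+\theta)^d+\Psi_J+(-1)^\beta\Phi_J+o(1),$$
$$2\,\mathrm{val}_{L'}(J,\beta)=(1-\theta)^d-\Psi_J+(-1)^\beta\Phi_J+o(1).$$
*The errors are uniform in $L$ and $J$.*

*Proof:* For a curve $\Gamma=(V,V')$, write $f_\Gamma(s,c)=f(M(s),c)$, and define $h_\Gamma$ in the same way. Summing over the bits $b_i$ and applying (2) gives
$$2\,\mathrm{val}=\frac1Z\,\mathbb E_\Gamma\sum_q\psi(q(0))\Big(\langle1\pm h_\Gamma,\chi_q\rangle^d+(-1)^\beta\langle f_\Gamma,\chi_q\rangle^d\Big),\tag{3}$$
with the plus sign for $L$ and the minus sign for $L'$. Each error below is at most $2^{O(d)}Q^{-1/2}=o(1)$. Since $\mathrm{val}\le2^{d-1}$, this includes the error from replacing $Z$ by $1$.

For any set $\mathcal S$ of polynomials, the Gram matrix of $\{\chi_q\}_{q\in\mathcal S}$ has operator norm at most $1+|\mathcal S|\iota$. Hence every function $\varphi$ satisfies
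$$\sum_{q\in\mathcal S}\langle\varphi,\chi_q\rangle^2\le(1+|\mathcal S|\iota)\|\varphi\|_2^2.\tag{4}$$
Call $q$ *heavy* if $|\langle h_\Gamma,\chi_q\rangle|$ or $|\langle f_\Gamma,\chi_q\rangle|$ is at least $Q^{-1/4}$. Adding (4) for $f_\Gamma$ and $h_\Gamma$ shows that there are at most $1/(Q^{-1/2}-\iota)\le2\sqrt Q$ heavy polynomials. Let $\mathcal S_\Gamma$ consist of these and the zero polynomial. We simplify (3) in three steps.

First, the polynomials outside $\mathcal S_\Gamma$ contribute at most $2Q^{D+1}(2Q^{-1/4})^d\le2^{d+1}/Q$ in total.

Second, for nonzero $q\in\mathcal S_\Gamma$ we have $|\langle1,\chi_q\rangle|\le\iota$. As $d$ is odd, we may replace $\langle1\pm h_\Gamma,\chi_q\rangle^d$ by $\pm\langle h_\Gamma,\chi_q\rangle^d$. The total error is at most $2\sqrt Q\cdot d2^d\iota$.

Third, the points $M(s)$ for $s\in\mathbb F^*$ are uniform and pairwise independent. So $\langle h_\Gamma,1\rangle$ has mean $\theta$ and variance at most $1/(Q-1)$. We may therefore replace $\mathbb E_\Gamma\langle1\pm h_\Gamma,1\rangle^d$ by $(1\pm\theta)^d$, with error at most $d2^d/\sqrt{Q-1}$.

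This gives the two formulas with
$$\Psi_J=\mathbb E_\Gamma\!\!\sum_{q\in\mathcal S_\Gamma\setminus\{0\}}\!\!\psi(q(0))\langle h_\Gamma,\chi_q\rangle^d,\qquad\Phi_J=\mathbb E_\Gamma\sum_{q\in\mathcal S_\Gamma}\psi(q(0))\langle f_\Gamma,\chi_q\rangle^d.$$
These inner products lie in $[-1,1]$. Also $\mathbb E_\Gamma\|h_\Gamma\|_2^2=\kappa$ and $\mathbb E_\Gamma\|f_\Gamma\|_2^2=1-\kappa$. So (4) gives $|\Psi_J|\le\kappa+o(1)$ and $|\Phi_J|\le1-\kappa+o(1)$, and any excess can be moved into the error terms. ∎

**Lemma 3.7 (Soundness).** *Part 3 of Theorem 3.1 holds.*

*Proof:* Given a disjoint rectangle $\mathcal A\times\mathcal B$, let $L$ be the union of the sets in $\mathcal A$. Every literal of every view in $\mathcal B$ then lies in $L'$. By Lemma 3.4, restricting to generic views increases probabilities by a factor of at most $1+o(1)$. So the density of the rectangle is at most $(1+o(1))g\Pi$, where
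$$\Pi=(1-\theta^2)^{d^5}\ \mathrm{val}_L(J_0,0)^{60}\ \mathrm{val}_{L'}(J_0,0)^{64}\ \ \mathbb E_{\text{edge}}\sum_{\text{colorings}}\ \prod_{(J,\beta)}\mathrm{val}_L(J,\beta).$$
The sum is over the six proper colorings of the edge, and the product is over its four anchors.

Suppose $|\theta|\ge d^{-2}$. By Lemma 3.6 each value is at most $2e^{d|\theta|}$, and so
$$\Pi\le6\cdot2^{128}\exp(128d|\theta|-d^5\theta^2)=o(1).$$

Now suppose $|\theta|<d^{-2}$, so that $(1\pm\theta)^d=1+o(1)$. By Lemma 3.6 every value is at most $1+o(1)$. The AM-GM inequality cancels $\Psi_{J_0}$ and gives
$$\mathrm{val}_L(J_0,0)\,\mathrm{val}_{L'}(J_0,0)\le\Big(\frac{1+\Phi_{J_0}}2\Big)^2+o(1)\le e^{-\kappa}+o(1).$$
Next, $\pi_J(\beta)=(1+(-1)^\beta\Phi_J)/2$ is a probability distribution on bits, and $\mathrm{val}_L(J,\beta)\le\pi_J(\beta)+\kappa/2+o(1)$. A product of four values therefore exceeds the corresponding product of probabilities by at most $(1+\kappa/2)^4-1+o(1)\le5\kappa+o(1)$.

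Draw a bit from $\pi_J$ independently for each anchor. Since the graph is far, every outcome gives distinct valid colors to the endpoints of at most a $1-\zeta$ fraction of the edges. The last factor of $\Pi$ is thus at most $1-\zeta+30\kappa+o(1)$. As $\zeta\le1/2$, we have $1-\zeta+30\kappa\le(1-\zeta)e^{60\kappa}$, and hence $\Pi\le1-\zeta+o(1)$. ∎

This completes the proof of Theorem 3.1.

## 4 Hardness of the Factorization and Conic Problems

Fix $p$ and $\delta$, and let $p'=p/(p-1)$. Apply Theorem 3.1, and let $c\ge5$ be an absolute constant such that $w$ and $\log(|\mathcal X||\mathcal Y||\Omega|)$ are at most $(\log n)^c$. We first amplify the gap. Put
$$t=\lceil\log n\rceil^{\lceil3c/\delta\rceil},\qquad\ell=tw,\qquad G=\big((1-\zeta/2)g\big)^t,\qquad\Lambda=4t^2|\mathcal X||\mathcal Y|.$$
From now on $x$ ranges over $\mathcal X^t$ and $y$ over $\mathcal Y^t$. We regard them as $\ell$-element subsets of $[t]\times\Omega$, so $x$ and $y$ intersect exactly when they intersect in some coordinate. By part 1 of Theorem 3.1, each $y$ intersects a negligible fraction of the $x$.

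**Lemma 4.1.** *If the graph is far, then all nonnegative functions $f$ on $\mathcal X^t$ and $h$ on $\mathcal Y^t$ satisfy*
$$\mathbb Ef\cdot\mathbb Eh\le4\sqrt G\,\|f\|_2\|h\|_2+\Lambda\,\mathbb E_{x,y}\big[f(x)h(y)1_{x\cap y\ne\emptyset}\big].$$

*Proof:* Assume neither function is zero, and draw $x$ and $y$ independently with probabilities proportional to $f$ and $h$. Let $\mathcal A_i$ be the set of values that $x_i$ takes with probability at least $1/(2t|\mathcal X|)$. Define $\mathcal B_i$ in the same way, with threshold $1/(2t|\mathcal Y|)$.

If some $\mathcal A_i\times\mathcal B_i$ is not disjoint, then $x$ and $y$ intersect with probability at least $1/\Lambda$. The second term on the right is then at least the left side.

Otherwise, Theorem 3.1 shows that $(\prod_i\mathcal A_i)\times(\prod_i\mathcal B_i)$ has density at most $G$. By a union bound, its two sides carry at least half the mass of $f$ and of $h$, respectively. Cauchy-Schwarz then gives $\mathbb Ef\cdot\mathbb Eh\le4\sqrt G\|f\|_2\|h\|_2$. ∎

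### 4.1 The Matrix

Let $r=4\ell$ and $\lambda=16r\Lambda$. Let $\sigma$ be the largest power of two that is at most $(16n)^{-\lceil p\rceil}$. Let $\mu$ be the smallest power of two that is at least both $t|\Omega|$ and $(\lambda/\sigma^2)^{\lceil p'\rceil}$. Finally, set
$$\nu=\mu^\ell,\qquad k=\nu^2n^3g^{-t}.$$
Then $\log\mu=O((\log n)^c)$ and $\log k=O(t(\log n)^{2c})$. By the choice of $t$,
$$(\log k)^{1-\delta}=o(t).\tag{5}$$

Identify $[t]\times\Omega$ with a subset of the field $\mathbb K$ of size $\mu$. Let $\mathcal Z$ be the set of the $\nu^2$ polynomials over $\mathbb K$ of degree less than $2\ell$. Each $z\in\mathcal Z$ will index one copy of the rectangle problem.

A *tag* is a member of a fixed family of functions $\omega:\mathcal Z\to\{0,1\}$. For a uniform tag, the values $\omega(z)$ are $r$-wise independent and have mean $\sigma$. To obtain such a family of size $|\mathcal Z|^r$, identify $\mathcal Z$ with a field, evaluate a random polynomial of degree less than $r$ at $z$, and test membership in a fixed subset of density $\sigma$.

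**Definition 4.2.** The rows of $X$ are the triples $(x,a,\omega)$, where $a:x\to\mathbb K$ is any function and $\omega$ is a tag. The columns are the triples $(y,a',\omega')$, where $a':y\to\mathbb K$ and $\omega'$ is a tag.

- If $x\cap y\ne\emptyset$, the entry is $0$.
- If $x\cap y=\emptyset$, exactly one $z\in\mathcal Z$ has $z|_x=a$ and $z|_y=a'$, and the entry is $\omega(z)\omega'(z)$.

The matrix has $N=2^{\mathrm{polylog}\,n}$ entries and can be constructed in time $2^{\mathrm{polylog}\,n}$. The fraction of its entries that equal one is $\sigma^2\Pr[x\cap y=\emptyset]\ge\sigma^2/2$.

For $z\in\mathcal Z$ and a rectangle $\mathcal A\times\mathcal B\subseteq\mathcal X^t\times\mathcal Y^t$, define the nonnegative rank-one matrix
$$Y_{z,\mathcal A\times\mathcal B}=\big(1_{x\in\mathcal A}\,1_{z|_x=a}\,\omega(z)\big)\cdot\big(1_{y\in\mathcal B}\,1_{z|_y=a'}\,\omega'(z)\big).$$

**Observation 4.3.** *For every graph, $Y_0=\sum_zY_{z,\mathcal X^t\times\mathcal Y^t}$ satisfies $\|X-Y_0\|_1\le\|X\|_1/n$.* Indeed, $Y_0$ has mean $\sigma^2$ on the block of entries belonging to any pair $(x,y)$, and it equals $X$ on the blocks with $x\cap y=\emptyset$. The relative error is thus $\Pr[x\cap y\ne\emptyset]/\Pr[x\cap y=\emptyset]$, which is negligible.

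**Lemma 4.4 (Completeness).** *If the graph is 3-colorable, then there are $B,C\ge0$ of inner dimension $k$ such that $\|X_j-(BC)_j\|_p\le\|X_j\|_p/n$ for every $j$.*

*Proof:* The product of $t$ independent rectangles from part 2 of Theorem 3.1 is a disjoint rectangle in $\mathcal X^t\times\mathcal Y^t$. Write $g^tW(x,y)$ for the probability that it covers $(x,y)$. If all $t$ coordinate pairs are generic, then $W=1$. If exactly $i$ of them are not generic, then $\max(W,1)\le g^{-i}$. So for each fixed $y$,
$$\mathbb E_x\big[\max(W,1)^p\,1_{\text{some coordinate pair is not generic}}\big]\le\big(1+2^{-w^2/2}g^{-p}\big)^t-1,\tag{6}$$
which is negligible.

Sample $n^3g^{-t}$ such product rectangles independently, and let $n^3\widetilde W(x,y)$ be the number that cover $(x,y)$. By the Chernoff bound,
$$|\widetilde W-W|\le\max(W,1)/(2n)$$
fails at a given pair with probability at most $2e^{-n/12}$. There are only $2^{\mathrm{polylog}\,n}$ pairs, so we can fix a sample for which it holds everywhere. Together with (6), this shows that for every $y$,
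$$\Big(\mathbb E_x\big[\,|\widetilde W(x,y)-1|^p\ \big|\ x\cap y=\emptyset\,\big]\Big)^{1/p}\le1/n.\tag{7}$$

Let $BC=n^{-3}\sum Y_{z,\mathcal A\times\mathcal B}$, where the sum runs over all $z\in\mathcal Z$ and all sampled rectangles. It has $k$ terms. On a block with $x\cap y\ne\emptyset$, both $BC$ and $X$ vanish. On any other block, $BC=\widetilde W(x,y)X$.

Fix a column $(y,a',\omega')$. For each $x$ disjoint from $y$, interpolation is a bijection between the functions $a$ and the polynomials $z$ with $z|_y=a'$. The column therefore has the same number of ones in the rows belonging to each such $x$. If that number is zero, the column is fitted exactly. Otherwise its relative error is the left side of (7). ∎

### 4.2 Soundness

We construct a signed matrix that is close to $X$, but has almost no positive correlation with any nonnegative rank-one matrix. Let $\xi_z(\omega)=\omega(z)-\sigma$. Let $S$ be the matrix of Definition 4.2 with $\omega(z)\omega'(z)$ replaced by $\xi_z(\omega)\xi_z(\omega')$.

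Let $H$ be the 0/1 matrix marking the entries at which $x\cap y\ne\emptyset$ and $a,a'$ agree on $x\cap y$. These are the forbidden entries shared by many copies. They form at most a $1/\mu$ fraction of all entries, so
$$\|\lambda H\|_{p'}\le\lambda\mu^{-1/p'}\le\sigma^2.\tag{8}$$

**Lemma 4.5.** *If the graph is far, then all nonnegative vectors $u$ and $v$ satisfy*
$$\langle S-\lambda H,\ uv^T\rangle\le\frac{6\sqrt G}{\nu}\,\|u\|_2\|v\|_2.$$

*Proof:* Define $U_z(x)=\mathbb E_\omega[u(x,z|_x,\omega)\,\xi_z(\omega)]$. Call the set of rows with a given $(x,a)$ a *class*, and associate three numbers with it:
$$u_1(x,a)=\mathbb E_\omega\,u,\qquad u_2(x,a)=(\mathbb E_\omega\,u^2)^{1/2},\qquad u_*(x,a)=\Big(\sum_{z:\,z|_x=a}U_z(x)^2\Big)^{1/2}.$$
Define $V_z,v_1,v_2,v_*$ from $v$ in the same way. The functions $\xi_z$ are orthogonal and have norm at most one, so $u_*\le u_2$.

We need a second bound on $u_*$, which is a version of the level-one inequality (see Talagrand [1996]). In a given class, $u_*=\mathbb E_\omega[u\,\Xi]$ for some $\Xi=\sum_z\alpha_z\xi_z$ with $\sum_z\alpha_z^2=1$. The $r$th moment of $\Xi$ is the same as for fully independent tag values, so Hoeffding's inequality gives $\mathbb E\,\Xi^r\le r^{r/2}$. With $T=2\sqrt r$, it follows that $\mathbb E[\Xi^21_{|\Xi|>T}]\le T^22^{-r}$. Splitting at $|\Xi|=T$ and using $u\ge0$, we obtain
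$$u_*\le Tu_1+T2^{-r/2}u_2.$$

Call the class *flat* if $u_*\le2Tu_1$. A class that is not flat satisfies
$$u_*\le2T2^{-r/2}u_2\le\sqrt G\,u_2,\tag{9}$$
because $r=4\ell$ and $G\ge8^{-\ell}$.

For disjoint $x$ and $y$, a uniform pair $(a,a')$ corresponds to a uniform $z$. Also, each $x$ has $\nu$ classes, while $|\mathcal Z|=\nu^2$. Hence
$$\langle S,uv^T\rangle=\mathbb E_z\mathbb E_{x,y}\big[U_z(x)V_z(y)1_{x\cap y=\emptyset}\big],\qquad\mathbb E_z\|U_z\|_2^2=\frac{\|u_*\|_2^2}{\nu}\le\frac{\|u\|_2^2}{\nu}.\tag{10}$$
By Cauchy-Schwarz, $|\langle S,uv^T\rangle|\le\|u_*\|_2\|v_*\|_2/\nu$.

Write $u=u'+u''$, where $u'$ is the restriction of $u$ to its flat classes, and likewise $v=v'+v''$. By (9), each of $u''v^T$ and $u'v''^T$ has inner product at most $\sqrt G\|u\|_2\|v\|_2/\nu$ with $S$. Both have nonnegative inner product with $H$. It thus remains to prove the lemma with constant $4$ when all classes are flat.

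Apply Lemma 4.1 to $|U_z|$ and $|V_z|$, and average over $z$. By (10) and Cauchy-Schwarz,
$$\langle S,uv^T\rangle\le\frac{4\sqrt G}{\nu}\|u\|_2\|v\|_2+\Lambda\,\mathbb E_{x,y}\Big[1_{x\cap y\ne\emptyset}\ \mathbb E_z|U_z(x)V_z(y)|\Big].\tag{11}$$
Fix intersecting $x$ and $y$, and group the polynomials $z$ by their restrictions $(a,a')=(z|_x,z|_y)$. Only pairs that agree on $x\cap y$ occur. Applying Cauchy-Schwarz within each group, and then flatness, gives
$$\mathbb E_z|U_z(x)V_z(y)|\le\frac1{\nu^2}\sum_{a,a'\text{ agree}}u_*(x,a)\,v_*(y,a')\le\frac{4T^2}{\nu^2}\sum_{a,a'\text{ agree}}u_1(x,a)\,v_1(y,a').$$
There are $\nu^2$ pairs $(a,a')$ in all. The last term of (11) is therefore at most $4T^2\Lambda\langle H,uv^T\rangle=\lambda\langle H,uv^T\rangle$. ∎

**Lemma 4.6 (Soundness).** *Suppose the graph is far, and let $Y$ be a sum of $K\le k\cdot2^{(\log k)^{1-\delta}}$ nonnegative rank-one matrices. Then $\|X-Y\|_p\ge(1-1/n)\|X\|_p$.*

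*Proof:* We may assume $\|Y\|_p\le2\|X\|_p$, since otherwise the triangle inequality suffices. Then $\|Y\|_1\le2$, and every entry of $Y$ is at most $2N$.

We first cut the terms of $Y$ into rank-one pieces with bounded entries. Scale each nonzero term $uv^T$ so that the largest entry of $v$ is $1$. The entries of $u$ are then at most $2N$. Discard those that are at most $\sigma/K$, and group the others into intervals $(\alpha,2\alpha]$ with $\alpha=2^i\sigma/K$. For the group $I$ belonging to $\alpha$, form the piece $(u1_I)\min(v,1/\alpha)^T$. On the rows in $I$, this piece lies between $\min(uv^T,1)$ and $\min(uv^T,2)$.

This produces $K'\le K\cdot\mathrm{polylog}\,n$ pieces $Y_i$, whose sum $Y'$ satisfies
$$\min(Y,1)-\sigma\le Y'\le Y.$$
We have $\sum_i\|Y_i\|_2^2\le2\sum_i\|Y_i\|_1\le4$, and so $\sum_i\|Y_i\|_2\le2\sqrt{K'}$. Lemma 4.5 and (5) now give
$$\langle S-\lambda H,Y'\rangle\le\frac{12\sqrt{K'G}}{\nu}\le\Big(n^3\,\mathrm{polylog}\,n\cdot2^{o(t)}(1-\zeta/2)^t\Big)^{1/2}.$$
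Since $t\ge\log^2n$, this is negligible. In particular it is at most $\sigma^3/2$.

Let $\Delta$ equal $\sigma(\omega(z)+\omega'(z))$ on the blocks with $x\cap y=\emptyset$, and zero elsewhere. Then $X\le S+\Delta$ entrywise, and $\|\Delta\|_{p'}\le2\sigma^{1+1/p'}$. Since $Y'\ge0$, Hölder's inequality and (8) give
$$\langle X,Y'\rangle\le\langle S-\lambda H,Y'\rangle+\langle\Delta+\lambda H,Y'\rangle\le\sigma^3/2+6\sigma^{1+1/p'}\|X\|_p.$$
Let $\varrho\ge\sigma^2/2$ be the fraction of ones in $X$, so that $\|X\|_p=\varrho^{1/p}$. Dividing by $\varrho$, we find that the average of $\min(Y,1)$ over the ones of $X$ is at most
$$\sigma+\sigma+6\sigma^{1+1/p'}\varrho^{-1/p'}\le14\sigma^{1/p}\le1/n.$$
The average of $|X-Y|$ over those entries is therefore at least $1-1/n$. By Jensen's inequality, $\|X-Y\|_p\ge(1-1/n)\varrho^{1/p}$. ∎

*Proof of Theorem 2.2:* Since $\log k\le\mathrm{polylog}\,n$, there is a constant $\gamma>0$ with $1/n\le2^{-(\log k)^\gamma}$. By Lemmas 4.4 and 4.6, the construction maps 3-colorable graphs to Yes instances and far graphs to No instances. It runs in deterministic quasi-polynomial time, so Theorem 2.3 gives the hardness. Observation 4.3 supplies $B_0$ and $C_0$, of inner dimension $\nu^2\le k$. ∎

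### 4.3 Conic Hulls with Unrestricted Generators

In this subsection $\|\cdot\|$ is the ordinary Euclidean norm. For a finite set $P$ of nonzero vectors, let $\phi_P$ be the largest angle between two of its members. For a finite set $E$, let $d_{conic}(E,P)$ be the largest angle between a nonzero point of $\mathsf{Conic}(P)$ and the cone $\mathsf{Conic}(E)$. Van Buskirk et al. [2017] require $E\subseteq P$. Here $E$ may be any finite set in the nonnegative orthant.

**Corollary 4.7.** *Fix $0<\eta<\pi/20$ and $0<\delta<1$. Given an integer $k$ and a set $P$ in the nonnegative orthant with $\phi_P\le\pi/3$, it is quasi-NP-hard to distinguish between the following cases.*

- *Some set $E$ of $k$ nonnegative vectors has $d_{conic}(E,P)\le\eta$.*
- *Every set $E$ of at most $k\cdot2^{(\log k)^{1-\delta}}$ nonnegative vectors has $d_{conic}(E,P)\ge\pi/4-\eta$.*

*Proof:* Apply Theorem 2.2 with $p=2$ and $\delta/2$, and delete the zero columns. Append to each column $X_j$ a new rational coordinate in $[\|X_j\|,(1+\varepsilon)\|X_j\|]$, and let $P$ consist of the resulting vectors $P_j$. The new coordinate alone makes the cosine of the angle between any two of them at least $1/2$. Hence $\phi_P\le\pi/3$. We use the size bound $k+1$, which the change from $\delta/2$ to $\delta$ absorbs.

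In the Yes case, let $E$ consist of the new coordinate vector and the columns of $B$, each padded with a zero. Every $P_j$ is within distance $\varepsilon\|P_j\|$ of $\mathsf{Conic}(E)$. For $\alpha_j\ge0$, the cosine bound gives $\sum_j\alpha_j\|P_j\|\le\sqrt2\,\|\sum_j\alpha_jP_j\|$. Thus $d_{conic}(E,P)\le\arcsin(\sqrt2\,\varepsilon)$.

In the No case, delete the new coordinate from the vectors of $E$. Some column $X_j$ is at distance at least $(1-\varepsilon)\|X_j\|$ from the cone they generate, and so $P_j$ is at least that far from $\mathsf{Conic}(E)$. Since $\|P_j\|\le\sqrt2(1+\varepsilon)\|X_j\|$, the sine of the corresponding angle is at least $(1-\varepsilon)/(\sqrt2(1+\varepsilon))$. Both claims follow because $\varepsilon\to0$. ∎

On these instances the new coordinate vector alone achieves angle at most $\pi/4$. Also, an instance with $\phi_P\le\pi/5$ cannot be of the second kind, since any one of its points achieves angle at most $\pi/5$. So the gap persists when errors are measured as a fraction of $\phi_P$.

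Now let $k_{opt}$ be the least number of nonnegative generators with angular error at most $\varepsilon\phi_P$. It follows that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no deterministic quasi-polynomial time algorithm always finds $\beta(\varepsilon)k_{opt}$ nonnegative generators with error $f(\varepsilon)\phi_P$. This holds for every function $\beta$ and every $f$ with $f(\varepsilon)\to0$ as $\varepsilon\to0$.
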